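# THE GENERALIZED LEGENDRE–CLEBSCH CONDITIONS FOR MEASURABLE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bolza problem with $C^\infty$ data, equality and inequality constraints, and bounded measurable controls. For a weakly optimal process and suitable multipliers, we prove the equations $(d/dt)^\nu H_u=0$ and the generalized Legendre–Clebsch conditions of every order, at almost every time at which the control is interior to the control set. The derivatives of the control in these conditions are supplied by an extension of $d/dt$ to all measurable functions which obeys the chain rule for all $C^\infty$ functions. No continuity of the control, normality, constant rank or analyticity is assumed. The extension has two further applications. For an open dense set of data the multipliers are unique up to a factor, provided that the control is interior on a set of positive measure. Every differentially observable $C^\infty$ system is observable for all bounded measurable inputs.

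*AMS Subject Classification (2020):* Primary 49K15; Secondary 26A24, 93B07.
*Key Words:* Bolza problem, weak optimality, singular extremal, measurable control, derivation.

## 1. Introduction

We first describe the problem. Then we state the two main theorems and compare them with earlier results. Throughout, *smooth* means $C^\infty$.

Let $I=[t_0,t_1]$ and $n,r\ge1$. Let $V\subset R\times R^n\times R^r$ and $W\subset R^n\times R^n$ be open, and let $U\subset R^r$ be arbitrary. Let $f:V\to R^n$, $L:V\to R^{m+1}$ and $l:W\to R^{m+1}$ be smooth. A *process* is a pair $(x(\cdot),u(\cdot))$ such that:

1. $x:I\to R^n$ is Lipschitz and $u:I\to U$ is measurable;
2. $(t,x(t),u(t))$ stays in a compact subset of $V$, and $(x(t_0),x(t_1))\in W$;
3. $\dot x(t)=f(t,x(t),u(t))$ almost everywhere.

On the set of processes we consider the functionals

$$B_i=\int_I L_i(t,x(t),u(t))\,dt+l_i(x(t_0),x(t_1)),\qquad i=0,\dots,m,$$

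and the problem

$$B_0\to\inf;\qquad B_i\le0,\quad 1\le i\le k;\qquad B_i=0,\quad k<i\le m.$$

An admissible process $(\hat x,\hat u)$ is *weakly optimal* if it minimizes $B_0$ among the admissible processes which are sufficiently close to it in the uniform norm. Put

$$H(t,x,u,p,\lambda)=pf(t,x,u)-\lambda L(t,x,u),\qquad h(x_0,x_1,\lambda)=\lambda l(x_0,x_1).$$

When $H_{uu}$ is degenerate, the classical way to obtain further necessary conditions is to differentiate the equation $H_u=0$ repeatedly. Introduce variables $u^{(0)}=u,u^{(1)},u^{(2)},\dots$ in $R^r$, and put

$$\mathcal D=\frac{\partial}{\partial t}+H_p\frac{\partial}{\partial x}-H_x\frac{\partial}{\partial p}+\sum_{j\ge0}u^{(j+1)}\frac{\partial}{\partial u^{(j)}},\qquad
\Lambda^\nu_{ij}=\frac{\partial}{\partial u_j}\,\mathcal D^\nu H_{u_i}.$$

To evaluate these expressions along a process, one needs derivatives of the control. The first theorem provides them. Let $\mathcal M$ be the algebra of all real measurable functions on $I$, modulo equality almost everywhere.

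**Theorem 1.** *There exists a linear operator $D:\mathcal M\to\mathcal M$ with the following properties.*

(a) *If a measurable function $w$ is differentiable at every point of a measurable set $E$, then $Dw=\dot w$ a.e. on $E$.*

(b) *If $w=(w_1,\dots,w_N)$ is measurable and $\Phi$ is smooth on an open set containing $w(t)$ for almost all $t$, then*

$$D\big(\Phi(w)\big)=\sum_{i=1}^N\Phi_{w_i}(w)\,Dw_i .$$

(c) *If $w=0$ a.e. on a measurable set $E$, then $Dw=0$ a.e. on $E$.*

**Theorem 2.** *Let $f,L,l$ be smooth and let $(\hat x,\hat u)$ be weakly optimal. Then there exist $\hat\lambda\in R^{m+1*}\setminus\{0\}$ and a Lipschitz function $\hat p:I\to R^{n*}$ such that*

(1) $\hat\lambda_i\ge0$ *for* $0\le i\le k$;

(2) $\hat\lambda_i\hat B_i=0$ *for* $1\le i\le k$;

(3) $\dot{\hat p}=-\hat H_x$ *a.e.*, $\quad\hat p(t_0)=\hat h_{x_0}$, $\quad\hat p(t_1)=-\hat h_{x_1}$,

*and such that the following holds. Let $D$ be any operator as in Theorem 1, and put $\hat u^{(j)}=D^j\hat u$. For almost every $t$ with $\hat u(t)\in\operatorname{int}U$, there are $q_1,\dots,q_r\in\{0,1,2,\dots,\infty\}$ for which*

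(4) $\widehat{\mathcal D^\nu H_u}(t)=0$ *for all* $\nu\ge0$;

(5) $\hat\Lambda^\nu_{ij}(t)=0$ *for* $\nu<q_i+q_j$;

(6) *the matrix $\big((-1)^{q_i}\hat\Lambda^{q_i+q_j}_{ij}(t)\big)$, formed over the indices with finite $q_i,q_j$, is symmetric and negative semidefinite, and its diagonal entries are negative.*

**Remark.** A hat over a function denotes its value at $(t,\hat x(t),\hat p(t),\hat\lambda,\hat u(t),\hat u^{(1)}(t),\dots)$. By (a) and (b), along any process and any solution of the adjoint equation,

$$D\hat\Phi=\widehat{\mathcal D\Phi}\tag{7}$$

for every smooth function $\Phi$ of finitely many of these variables. Hence, by (c), a smooth identity which holds on a measurable set of times may be differentiated any number of times, almost everywhere on that set.

For $r=1$, conditions (5) and (6) say that the first nonzero number in the sequence $\hat\Lambda^\nu(t)$, if there is one, has even index $2q$, and that

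$$(-1)^q\frac{\partial}{\partial u}\frac{d^{2q}}{dt^{2q}}H_u<0 .$$

Theorem 2 can be used without knowing $D$, which is obtained from the axiom of choice. It implies that, at almost every time with $\hat u(t)\in\operatorname{int}U$, the classical system (4)–(6) is solvable for $u^{(1)},u^{(2)},\dots$. If that system has no solution with $u\in\operatorname{int}U$, then $\hat u$ lies on the boundary of $U$ almost everywhere. The classical theory excludes only smooth singular arcs, while a singular set of positive measure may contain no interval.

Our starting point is the paper of Janković [12]. He proved the equation $dH/dt=H_t$, which for a differentiable control follows by differentiation, for weakly optimal processes whose control is merely continuous. This raises the question of whether the other conditions derived by differentiation need a differentiable control.

Conditions (5) and (6) are due, in various forms, to Kelley, Kopp and Moyer [13], Goh [10], Robbins [17], Agrachev and Gamkrelidze [1], and Krener [14]. These works concern sufficiently smooth arcs. The conditions with $\nu\le2$ are known for measurable controls in several settings; see [2, Chapter 20] and [8]. We know of no earlier proof of the whole sequence for measurable controls, or even for continuous ones. A regularity theorem cannot fill this gap. Sussmann [18] showed that any measurable function with values in $[-1,1]$ is a time-optimal control of some smooth system, and results such as [4] need generic data.

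An extension of $d/dt$ to $\mathcal M$ obeying the Leibniz rule is provided by the work of Ber, Chilin and Sukochev [3]. The new property in Theorem 1 is the chain rule for all smooth functions.

Theorems 1 and 2 are proved in Sections 2 and 3. Sections 4 and 5 contain applications. We do not treat conditions which come from third or higher variations.

## 2. Proof of Theorem 1

We need a variant of Sard's theorem. Its proof adapts the usual induction on the dimension [15, §3].

**Lemma 1.** *Let $g$ be a smooth map from an open subset of $R^N$ to $R^d$, and let $c:I\to R^d$ be any function. For almost every $t$ at which $c$ is differentiable,*

$$\dot c(t)\in\operatorname{Im}g'(w)\quad\text{for all } w \text{ with } g(w)=c(t).$$

*Proof.* Call $(t,w)$ *bad* if $g(w)=c(t)$ and $\dot c(t)$ exists and lies outside $\operatorname{Im}g'(w)$. We show by induction on $N$ that the times of bad pairs form a null set. For $N=0$ they are isolated points of a level set of $c$, so there are countably many of them.

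Let $N\ge1$, and consider the bad pairs at which $g'(w)$ has a given rank $\kappa<d$. The points of rank $\kappa$ are covered by countably many charts in which, after a permutation of the coordinates of $R^d$,

$$g(z,u)=(z,F(z,u)),\qquad z\in R^\kappa,\quad u\in R^{N-\kappa}.$$

Fix such a chart and write $c(t)=(z(t),y(t))$. At the bad pairs under consideration,

$$F(z(t),u)=y(t),\qquad F_u(z(t),u)=0,\qquad \dot y(t)\ne F_z(z(t),u)\dot z(t).$$

Suppose first that some partial derivative of $F_u$ with respect to $(z,u)$ is nonzero at $w=(z(t),u)$. Then $w$ lies on a hypersurface $\{\varphi=0,\ d\varphi\ne0\}$, where $\varphi$ is a partial derivative, possibly of order zero, of an entry of $F_u$. The pair remains bad for the restriction of $g$ to this hypersurface. There are countably many such hypersurfaces, each covered by countably many charts. The induction hypothesis disposes of these pairs.

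At the remaining pairs, $F_u$ vanishes to infinite order at $w$. This includes the case $\kappa=N$. Let $(t',u')$ tend to $(t,u)$ with $F(z(t'),u')=y(t')$. Taylor's formula gives

$$F(z(t'),u')-F(z(t'),u)=O\big((|t'-t|+|u'-u|)^{N+1}\big),$$

and therefore

$$\big(\dot y(t)-F_z(w)\dot z(t)\big)(t'-t)=o(|t'-t|)+O(|u'-u|^{N+1}).$$

Thus there is an integer $j$, depending on $(t,u)$, such that

$$|t'-t|\le j\,|u'-u|^{N+1}\tag{8}$$

for all such $(t',u')$ within distance $1/j$ of $(t,u)$.

Divide the pairs with the same $j$ into countably many pieces of diameter at most $1/j$. Inequality (8) holds for any two pairs in one piece. The $u$-projection of a piece is covered by $O(\varepsilon^{-N})$ balls of radius $\varepsilon$. By (8), its $t$-projection has outer measure $O(\varepsilon)$, and so it is null. $\Box$

The second lemma is a known algebraic property of $\mathcal M$. We include its short proof.

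**Lemma 2.** *An $\mathcal M$-linear map from a submodule of an $\mathcal M$-module into $\mathcal M$ extends to the whole module.*

*Proof.* By Baer's criterion, it suffices to show that every $\mathcal M$-linear map $\theta$ from an ideal $\mathfrak a$ into $\mathcal M$ is multiplication by an element of $\mathcal M$. Choose a maximal family of disjoint sets $E_j$ of positive measure whose indicators $\chi_j$ lie in $\mathfrak a$. This family is countable.

If $w\in\mathfrak a$, the indicator of any measurable subset of $\{w\ne0\}$ is a multiple of $w$. By maximality, $w$ vanishes a.e. outside $\bigcup E_j$, and by linearity so does $\theta(w)$. Also $\chi_j\theta(w)=w\,\theta(\chi_j)$. Hence $\theta(w)=aw$, where $a=\theta(\chi_j)$ on $E_j$ and $a=0$ elsewhere. $\Box$

Let $\mathcal F$ be the free $\mathcal M$-module whose basis consists of a symbol $e$ and of symbols $[w]$, one for each $w\in\mathcal M$. Let $\mathcal R$ be the submodule generated by the elements

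$$[\Phi(w_1,\dots,w_s)]-\sum_i\Phi_{w_i}(w_1,\dots,w_s)[w_i],\qquad \Phi\in C^\infty(R^s),\tag{9}$$

$$\chi_E\big([w]-\dot w\,e\big),\qquad w \text{ and } E \text{ as in (a)}.\tag{10}$$

We claim that $\mathcal R\cap\mathcal Me=0$.

Suppose that $ae=\sum a_j\varrho_j$, a finite sum in which each $\varrho_j$ has the form (9) or (10). Let $w_1,\dots,w_N$ be the distinct elements whose symbols occur in the $\varrho_j$. Choose representatives, and write $w=(w_1,\dots,w_N)$. To each $\varrho_j$ we attach a smooth function $g_j$ on $R^N$ and a function $c_j$ on $I$.

- If $\varrho_j$ comes from the identity $w_{i_0}=\Phi(w_{i_1},\dots,w_{i_s})$, put $g_j(\xi)=\xi_{i_0}-\Phi(\xi_{i_1},\dots,\xi_{i_s})$, $c_j=0$ and $E_j=I$.
- If $\varrho_j$ comes from a representative of $w_i$ which is differentiable on a set $E_j$, put $g_j(\xi)=\xi_i$ and let $c_j$ be that representative.

In both cases $g_j(w(t))=c_j(t)$ a.e. Apply Lemma 1 to each of the finitely many subfamilies of the pairs $(g_j,c_j)$. For almost every $t$ we obtain $v\in R^N$ such that

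$$g_j'(w(t))v=\dot c_j(t)\quad\text{for all } j \text{ with } t\in E_j .$$

Now evaluate the coefficients in $ae=\sum a_j\varrho_j$ at $t$, and substitute $v_i$ for $[w_i]$ and $1$ for $e$. Every $\varrho_j$ becomes zero. Thus $a(t)=0$ a.e., which proves the claim.

Consequently $\theta(ae+\varrho)=a$ defines an $\mathcal M$-linear map on $\mathcal Me\oplus\mathcal R$. Extend it to $\mathcal F$ by Lemma 2, and put $Dw=\theta([w])$. Then (a) holds, and (b) holds for functions which are smooth on the whole space. In particular, $D$ is linear and obeys the Leibniz rule.

For an indicator $\chi$, the identity $\chi^2=\chi$ gives $(1-2\chi)D\chi=0$. Hence $D\chi=0$ and $D(\chi w)=\chi Dw$, which proves (c). Finally, an open set is a countable union of closed balls, near each of which a given smooth function agrees with a globally defined one. Together with (c), this gives (b) in general. $\Box$

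**Remark.** In (b), the class $C^\infty$ cannot be replaced by $C^s$ for any finite $s$. Whitney [19] constructed $C^s$ functions which are not constant on an arc of critical points. After rescaling such a function $\Phi$, we can choose a measurable $w$ with $\Phi(w(t))=t$ and $\Phi'(w(t))=0$ on $I$. The chain rule would then give $1=0$.

## 3. Proof of Theorem 2

Put

$$\rho(t)=\min\{1,\operatorname{dist}(\hat u(t),R^r\setminus U)\},$$

with $\rho=1$ if $U=R^r$. The set $E=\{\rho>0\}$ consists of the times at which $\hat u(t)\in\operatorname{int}U$. Write $A=\hat f_x$, and let $\hat H''$ be the Hessian of $H$ with respect to $(x,u)$ along the process.

*Step 1. Choice of the multipliers.* The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. We use the following theorem [2, Theorem 20.3].

> Let $\Psi$ be a smooth map from a neighbourhood of $0$ in a Banach space to $R^d$, and let $\operatorname{Im}\Psi'(0)$ have codimension $c\ge1$. Suppose that, for every $\lambda\ne0$ with $\lambda\Psi'(0)=0$, the form $\lambda\Psi''(0)$ has index at least $c$ on $\ker\Psi'(0)$. Then $\Psi$ is open at $0$, that is, it maps every neighbourhood of $0$ onto a neighbourhood of $\Psi(0)$.

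For small $(y_0,v)\in R^n\times C(I;R^r)$, the control $\hat u+\rho v$ takes values in $U$. Together with the initial state $\hat x(t_0)+y_0$, it determines a process. The trajectory and the functionals $B_i$ depend smoothly on $(y_0,v)$.

Introduce a variable $s_i\in R^{m+1}$ for $i=0$ and for each active inequality. Let $\Psi(y_0,v,s)$ have the components $B_i+|s_i|^2$ for these $i$, and $B_i$ for $i>k$. Weak optimality implies that $\Psi$ is not open at $0$. In particular, $\Psi'(0)$ is not onto. Hence there is $\hat\lambda\ne0$ with $\hat\lambda\Psi'(0)=0$ for which $\hat\lambda\Psi''(0)$ has index at most $m$ on $\ker\Psi'(0)$.

Set $\hat\lambda_i=0$ for the inactive inequalities. This gives (2). The kernel contains the $(m+1)$-dimensional space of each $s_i$, so the bound on the index gives (1).

Let $\hat p$ solve $\dot{\hat p}=-\hat H_x$ with $\hat p(t_1)=-\hat h_{x_1}$. Along every process,

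$$\hat\lambda B=h(x(t_0),x(t_1),\hat\lambda)+\int_I\big(\hat p\dot x-H(t,x,u,\hat p,\hat\lambda)\big)\,dt .$$

Expand the right side in $x-\hat x$ and $u-\hat u$. After integration by parts, the linear terms reduce to

$$(\hat h_{x_0}-\hat p(t_0))y_0-\int_I\hat H_u\rho v\,dt.$$

They vanish, so (3) holds and $\hat H_u=0$ a.e. on $E$. Condition (4) now follows from (7) and (c).

The second derivative of $\hat\lambda B$ is

$$Q(y_0,v)=\hat h''[y(t_0),y(t_1)]-\int_I\hat H''[y,\rho v]\,dt,\qquad \dot y=Ay+\hat f_u\rho v,\quad y(t_0)=y_0,$$

where square brackets denote the value of a quadratic form. Since $\ker\Psi'(0)$ has codimension at most $m+1$, the index of $Q$ is at most $2m+1$. By density, the same bound holds when $v$ ranges over $L^2$.

*Step 2. A pointwise matrix inequality.* This step follows the theory of singular linear-quadratic problems [11, 16]. We give the argument because our coefficients are only measurable and no controllability is assumed.

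Call an interval $[a,b]\subset(t_0,t_1)$ *good* if $Q\ge0$ whenever $y$ and $v$ vanish outside it. Variations supported in disjoint intervals are $Q$-orthogonal. Since the index is finite, all but finitely many points of $I$ are interior to a good interval. Fix a good interval $[a,b]$.

Let $\dot Y=AY$, with $Y(t_0)$ the identity matrix. Put

$$y=Y\eta,\qquad C=Y^{-1}\hat f_u\rho,\qquad \omega(t;\eta,v)=-\hat H''[Y\eta,\rho v].$$

The variational equation becomes $\dot\eta=Cv$. The subspaces

$$S_-(t)=\Big\{\int_a^tCv\,d\tau: v\in L^2\Big\},\qquad S_+(t)=\Big\{\int_t^bCv\,d\tau: v\in L^2\Big\}$$

depend monotonically on $t$. Apart from finitely many points, $[a,b]$ is therefore a union of open intervals on which both are constant. It suffices to prove (5) and (6) almost everywhere on $\Delta\cap E$, where $\Delta$ is one such interval.

Let $S=S_-\cap S_+$ on $\Delta$, and let $\Pi$ be the orthogonal projection onto $S$. The integral of $Cv$ over any compact subinterval of $\Delta$ lies in $S$. Hence $\Pi C=C$ a.e. on $\Delta$.

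For $t\in\Delta$ and $\xi\in S$, define

$$\phi(t,\xi)=\inf\Big\{\int_a^t\omega(\tau;\eta,v)\,d\tau:\ \dot\eta=Cv,\ \eta(a)=0,\ \eta(t)=\xi\Big\}.$$

There are competitors, since $\xi\in S_-$. Since $\xi\in S_+$, all of them can be continued by one fixed variation which reaches zero at $b$. As $[a,b]$ is good, the infimum is finite.

Moreover, $\phi(t,\cdot)$ is a quadratic form. Write each competitor as $v=v_\xi+v'$, where $v_\xi$ is a fixed competitor depending linearly on $\xi$. This exhibits $\phi(t,\cdot)$ as the sum of a quadratic form and a finite concave function, so it is continuous. The bijection $(v_1,v_2)\mapsto(v_1+v_2,v_1-v_2)$ shows that it satisfies the parallelogram law. Thus

$$\phi(t,\xi)=\xi^TK(t)\xi,\qquad K=K^T=\Pi K\Pi.$$

Let $t<t'$ belong to $\Delta$, let $v\in R^r$ be constant, and let $\dot\eta=Cv$, $\eta(t)=\xi\in S$. The definition of $\phi$ gives

$$\phi(t',\eta(t'))-\phi(t,\xi)\le\int_t^{t'}\omega(\tau;\eta,v)\,d\tau .\tag{11}$$

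For $v=0$, this shows that $\phi(\cdot,\xi)$ is the sum of a Lipschitz function and a nonincreasing function. By polarization, $K$ is measurable and differentiable almost everywhere. So $DK=\dot K$ a.e. on $\Delta$, where $K$ is extended by zero outside $\Delta$.

Let $t$ be a point of differentiability of $K$ and a Lebesgue point of $C$ and of the coefficients of $\omega$. Divide (11) by $t'-t$ and pass to the limit. We obtain

$$\omega(t;\Pi\xi,v)-\xi^T\dot K\xi-2\xi^TKCv\ge0\qquad\text{for all }\xi\in R^n,\ v\in R^r .\tag{12}$$

Denote by $M(t)$ the symmetric matrix of the form (12). It is measurable and positive semidefinite a.e. on $\Delta$.

*Step 3. An operator which generates the matrices $\hat\Lambda^\nu$.* We use the ring of formal pseudodifferential operators over $(\mathcal M,D)$; see [7, Chapter 1]. Its elements are the formal series $\sum_{j\le j_0}a_j\partial^j$ with $a_j\in\mathcal M$. Multiplication is associative and is defined by

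$$\partial^ja=\sum_{i\ge0}\binom ji(D^ia)\,\partial^{j-i}$$

for all integers $j$. The rules $a^*=a$ and $\partial^*=-\partial$ define an anti-involution, which for matrices includes transposition. Indicators commute with $\partial$, so all computations may be restricted to any measurable set of times.

Treat $p$ as a column. Put $z=(x,p)$, $X=(H_p,-H_x)$, and

$$Z=(\partial-\hat X_z)^{-1}\hat X_u.$$

The inverse exists as a geometric series, and $Z$ contains only negative powers of $\partial$. For a smooth function $\Phi(t,z,u,\dots,u^{(s)})$, put

$$\ell(\Phi)=\hat\Phi_zZ+\sum_{j\ge0}\hat\Phi_{u^{(j)}}\partial^j .$$

The definition of $\mathcal D$ gives

$$(\mathcal D\Phi)_z=\mathcal D\Phi_z+\Phi_zX_z,\qquad (\mathcal D\Phi)_u=\mathcal D\Phi_u+\Phi_zX_u,$$

$$(\mathcal D\Phi)_{u^{(j)}}=\mathcal D\Phi_{u^{(j)}}+\Phi_{u^{(j-1)}}\qquad(j\ge1).$$

These formulas, together with (7) and $\partial Z=\hat X_zZ+\hat X_u$, show that $\ell(\mathcal D\Phi)=\partial\,\ell(\Phi)$. Put $J=\ell(H_u)$. It follows that

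$$\hat\Lambda^\nu_{ij}\ \text{ is the coefficient of }\partial^0\text{ in }\partial^\nu J_{ij}.\tag{13}$$

We now compute $J$. The $x$-block of $Z$ is $T=(\partial-A)^{-1}\hat f_u$. Its $p$-block is

$$-(\partial+A^T)^{-1}(\hat H_{xx}T+\hat H_{xu}).$$

Since $T^*=-\hat f_u^T(\partial+A^T)^{-1}$, we obtain

$$J=\hat H_{uu}+\hat H_{ux}T+T^*\hat H_{xu}+T^*\hat H_{xx}T .\tag{14}$$

*Step 4. Factorization of $J$.* We work on $\Delta$. Put $\Gamma=\partial^{-1}C$. Since $DY=AY$, we have $(\partial-A)^{-1}=Y\partial^{-1}Y^{-1}$. Therefore

$$Y\Gamma=T\rho,\qquad \Pi\Gamma=\Gamma,\qquad \partial\Gamma=C,\qquad \Gamma^*\partial=-C^T.$$

Since $\dot K=\partial K-K\partial$, the last two equalities give

$$\Gamma^*\dot K\Gamma+\Gamma^*KC+C^TK\Gamma=0 .$$

Let $\mathbf 1$ be the identity matrix of order $r$. By (12) and (14),

$$\begin{pmatrix}\Gamma\\ \mathbf 1\end{pmatrix}^{*}M\begin{pmatrix}\Gamma\\ \mathbf 1\end{pmatrix}=-\rho J\rho .$$

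On $\Delta\cap E$ the function $\rho$ is invertible, so on this set

$$J=-G^*G,\qquad G=M^{1/2}\begin{pmatrix}\Gamma\\ \mathbf 1\end{pmatrix}\rho^{-1}.$$

The operator $G$ contains no positive powers of $\partial$. Let $q_i(t)$ be the least $q$ for which the coefficient of $\partial^{-q}$ in the $i$-th column of $G$ is nonzero at $t$, and denote that coefficient by $\gamma_i(t)\in R^{n+r}$. Put $q_i(t)=\infty$ if there is no such $q$.

Restrict to one of the countably many measurable sets on which $q_1,\dots,q_r$ are constant. If $q_i=\infty$, the $i$-th row and column of $J$ vanish there. If $q_i$ and $q_j$ are finite, then

$$J_{ij}=-(-1)^{q_i}\,\gamma_i^T\gamma_j\,\partial^{-q_i-q_j}+\text{lower powers of }\partial .$$

By (13), condition (5) holds, and

$$(-1)^{q_i}\hat\Lambda^{q_i+q_j}_{ij}=-\gamma_i^T\gamma_j .$$

The right side is the negative of a Gram matrix of nonzero vectors. This proves (6). The multipliers were chosen in Step 1 without reference to $D$, so the theorem is proved. $\Box$

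## 4. Application to uniqueness of multipliers and to observability

Formula (7) makes transversality arguments available for measurable controls. We use it to show that, for generic data, there is no freedom in the choice of multipliers in Theorem 2. For systems which are affine in the control, the corresponding statement, that singular trajectories generically have corank one, is due to Bonnard and Kupka [5] and to Chitour, Jean and Trélat [6].

Put $d=n+m+1$, $F=(f,L)$ and $P=(p,-\lambda)$, so that $H=PF$. Let $\mathcal A$ be the $d\times d$ matrix $(F_x,0)$. The adjoint equation reads $\dot P=-P\mathcal A$. Define

$$R_0=F_u,\qquad R_{j+1}=\mathcal DR_j-\mathcal AR_j .$$

These matrices do not depend on $P$, and $\mathcal D^jH_u=PR_j$.

Suppose that, along some process, two linearly independent solutions $P$ satisfy $H_u=0$ on a set $E$ of positive measure. They are independent at every time. By (7) and (c), for every $N$,

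$$\operatorname{rank}(R_0,\dots,R_{N-1})\le d-2\tag{15}$$

at $(t,x(t),u(t),Du(t),\dots,D^{N-1}u(t))$, for almost all $t\in E$.

The entries in (15) are polynomials in $u^{(1)},\dots,u^{(N-1)}$ and in the partial derivatives of $F$ of order at most $N$. We regard all of these as independent coordinates. Let $s=t$ and $\sigma=1$. If only data independent of $t$ are considered, let instead $s=x_i$ and $\sigma=f_i$ for some $i$.

The matrix $R_j$ contains derivatives of $F$ of order at most $j+1$, and those of order $j+1$ come only from $\mathcal D^jF_u$. Hence

$$R_j=\sigma^j\,\partial_s^jF_u+\text{terms which contain no entry of }\partial_s^{j'}F_u\text{ with } j'\ge j .$$

Where $\sigma\ne0$, we may therefore replace the coordinates $\partial_s^jF_u$, $0\le j<N$, by the entries of the $R_j$. For $rN\ge d$, condition (15) then defines a semialgebraic set of codimension $2(rN-d+2)$.

Project this set along $u^{(1)},\dots,u^{(N-1)}$ and take the closure. In the autonomous case, take also the union over $i$. We obtain a closed semialgebraic set of $N$-jets of codimension at least

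$$2(rN-d+2)-r(N-1).$$

For large $N$ this exceeds $1+n+r$. By Thom's transversality theorem, the maps $F$ whose $N$-jet avoids this set form an open dense set. We have proved the following.

**Theorem 3.** *There is an open dense set of pairs $(f,L)$, in the Whitney $C^\infty$ topology, with the following property. For every process and every set $E\subset I$ of positive measure, the pairs $(p(\cdot),\lambda)$ which satisfy $\dot p=-H_x$ a.e. on $I$ and $H_u=0$ a.e. on $E$ form a space of dimension at most one. The same holds within the class of data independent of $t$, provided that $\dot x\ne0$ on $E$.*

For such data, and for all $l$ and $U$, conditions (5) and (6) can thus be tested on a single multiplier.

The same principle applies to a system with a smooth output $g(t,x,u)$. The functions $\mathcal D^\nu g$ do not depend on $p$ or $\lambda$. Call the system *differentially observable* if, for all $t,u,u^{(1)},u^{(2)},\dots$, the sequence $(\mathcal D^\nu g)_{\nu\ge0}$ determines $x$. Gauthier and Kupka [9] proved genericity theorems for this property when the outputs outnumber the inputs. They passed from smooth to measurable inputs for analytic systems.

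Let two processes have the same control, and let their outputs agree on a set of positive measure. By (7) and (c), all the functions $\mathcal D^\nu g$ agree along them almost everywhere on that set. If the system is differentially observable, the two states agree at some time, and hence at all times. So analyticity is not needed.

**Theorem 4.** *In a smooth differentially observable system, two processes with the same bounded measurable control coincide if their outputs agree on a set of positive measure.*

## 5. Application to continuous controls and to the simplest problem

In the problem of [12], $U=R^r$, the controls are continuous, and the end times are free and enter $l$. The change of time in [12, Section 2] turns a weakly optimal process of that problem into a local solution of a problem on a fixed interval. The new problem has an additional state $\tau$, an additional control $w$, the equations

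$$\dot\tau=w,\qquad \dot x=wf(\tau,x,u),$$

and the integrand $wL(\tau,x,u)$. Its solution has $\hat\tau(t)=t$ and $\hat w=1$.

When $\rho=1$, our proof of Theorem 2 uses optimality only against continuous perturbations of the control. It therefore applies to the new problem, whose Hamiltonian is $w(p_0+H)$. Stationarity in $w$ gives $\hat p_0=-\hat H$. Since $D^j\hat w=0$ for $j\ge1$, the conditions for the components of $u$ keep their original form. For smooth data, we conclude that one set of multipliers satisfies both (1)–(6) and the conditions

$$\frac{d\hat H}{dt}=\hat H_t,\qquad \hat H(\hat t_0)=-\hat h_{t_0},\qquad \hat H(\hat t_1)=\hat h_{t_1}$$

of [12].

Finally, consider the problem of minimizing $\int_IL(t,x,\dot x)\,dt$ over scalar Lipschitz functions with prescribed end values. Here $f=u$, $U=R$ and $H=pu-\lambda_0L$. If $\hat\lambda_0=0$, then $\hat p=0$ by (4), and the remaining multipliers vanish by (3). So we may take $\hat\lambda_0=1$.

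Put $a=D\dot{\hat x}$. Condition (4) with $\nu=1$ is the expanded Euler equation, and $\hat\Lambda^0=-\hat L_{uu}$. On the set where $\hat L_{uu}=0$, we have $D\hat L_{uu}=0$ by (c), and (14) becomes

$$J=(\hat L_{xx}-D\hat L_{xu})\,\partial^{-2}+\text{lower powers of }\partial .$$

Combining this with (5), (6) and (13), we obtain the following.

**Theorem 5.** *Let $L$ be smooth, and let the Lipschitz function $\hat x$ be weakly optimal in the simplest problem. Then there is a measurable function $a$ such that, almost everywhere,*

$$\hat L_{\dot xt}+\hat L_{\dot xx}\dot{\hat x}+\hat L_{\dot x\dot x}\,a=\hat L_x,\qquad \hat L_{\dot x\dot x}\ge0 .$$

*Almost everywhere on the set where $\hat L_{\dot x\dot x}=0$, the same function satisfies*

$$\hat L_{\dot x\dot xt}+\hat L_{\dot x\dot xx}\dot{\hat x}+\hat L_{\dot x\dot x\dot x}\,a=0,\qquad
\hat L_{x\dot xt}+\hat L_{x\dot xx}\dot{\hat x}+\hat L_{x\dot x\dot x}\,a\le\hat L_{xx}.$$
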